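# A Penalty Proof of Necessary Conditions for Free-Time Bolza Problems, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loewen and Rockafellar stated necessary conditions for Bolza problems with free end times, a state constraint with pointed normal cones, and an extended-valued integrand that is convex in the velocity and epi-continuous in time and state. We show by example that their theorem, as stated in their 1996 preprint, is false: its subgradient bound does not control the vertical walls of the integrand's epigraph. We prove all of its conclusions when the bound is imposed on the epigraph rather than only on the graph. We also prove them under the original bound whenever the maximum condition has a bounded solution. The proof minimizes a squared-distance penalty, computes one first variation, and passes to the limit. It uses no earlier necessary condition from optimal control.

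**Key words.** Bolza problem, free time, state constraint, Euler–Lagrange inclusion, Hamiltonian inclusion, penalty method.

**AMS subject classifications.** 49K05, 49K24, 49K15

## 1. Overview

We consider the choice of a nondegenerate interval $[a,b]$ and an arc (absolutely continuous function) $x\colon[a,b]\to\mathbb R^n$ to

$$
\text{(P)}\qquad \text{minimize}\quad l(a,x(a),b,x(b))+\int_a^b L(t,x,\dot x)\,dt\quad\text{subject to}\quad x(t)\in X(t)\cap\Omega_t\ \ \forall t .
$$

Both $l$ and $L$ may take the value $+\infty$. Our aim is a short proof of the main theorem of Loewen and Rockafellar [9, Thm. 3.1]. That theorem cannot be proved literally as stated, because Example 2.2 satisfies its hypotheses and violates its conclusion. Theorem 1.3 therefore keeps every conclusion and adds one of two alternative assumptions. The second of these shows that the original statement can fail only when its normal-form maximum condition has no bounded solution at all. These remarks concern the preprint; we have not compared later versions.

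The proof in [9] passes by a change of time to the fixed-time theory of [8], and takes the Hamiltonian form from Rockafellar [14]. The core of the matter is an Euler–Lagrange inclusion for differential inclusions. This has been proved by discrete approximation (Mordukhovich [13]), by approximation with smooth control systems and the maximum principle (Aseev [1], Milyutin [11]), and by variational principles applied to auxiliary problems (Ioffe [5, 6], Vinter [16], Clarke [3]). Several of these methods allow nonconvex velocity sets, which ours does not.

The simplification here comes from using convexity twice. The squared distance from the velocity to a convex velocity set is convex in the velocity, so the penalized problems have exact minimizers. It is also differentiable in the velocity, so their costates are given by a formula. We then need no variational principle, discretization, smoothing, maximum principle, or subdifferential calculus in function spaces. The state constraint is one more term in the same penalty.

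Several ingredients are borrowed. Quadratic penalties with a proximal term go back at least to McShane [10], and are used for inclusions in [1, 13], the closest earlier arguments. Truncation of the velocity sets comes from [7], and the passage from a normal-cone bound to Lipschitz continuity from [12, 3]. The auxiliary endpoint variable follows Clarke [2], and the change of time is that of [9]. Lemma 4.1 is Rockafellar's dualization theorem [14], which we prove by the inf-convolution device also found in [5, 16].

Section 2 compares the two forms of the subgradient bound. The proof itself occupies Sections 3–5.

**1.1. Subgradients and Normals.** We write $\partial^Pf$, $\partial f$ and $\partial^\infty f$ for the proximal, limiting and singular subgradient sets of a lower semicontinuous (lsc) function. The limiting normal cone is $N_S$, and $\overline N_S=\operatorname{cl\,co}N_S$. The closed unit ball is $\mathbb B$. A cone is *pointed* if no finite sum of its nonzero elements vanishes.

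We use the following finite-dimensional facts [4, 15]. If $y_k\to y$, $f(y_k)\to f(y)$ and $\alpha_k\in\partial f(y_k)$, then limits of $\alpha_k$ lie in $\partial f(y)$, and limits of $\lambda_k\alpha_k$ with $\lambda_k\downarrow0$ lie in $\partial^\infty f(y)$. All elements of these sets arise in this way from proximal subgradients. They are the vectors $\alpha$ for which $(\alpha,-1)$, respectively $(\alpha,0)$, belongs to $N_{\operatorname{epi}f}(y,f(y))$. The map $N_S$ has closed graph. In addition:

- **(F1)** A finite lsc function on an open ball whose proximal subgradients have norm at most $K$ is $K$-Lipschitz.
- **(F2)** If $\phi$ is Lipschitz near $y$, then $\operatorname{co}\partial(-\phi)(y)=-\operatorname{co}\partial\phi(y)$. The upper directional derivative of $\phi$ at $y$ is at most the support function of this compact set $\operatorname{co}\partial\phi(y)$.
- **(F3)** Let $f$ be lsc and $j$ finite and convex. Suppose $\phi(y')\le f(y',z')+j(z')$ near $(y,z)$, with equality and finite values at $(y,z)$. If $\alpha\in\partial^P\phi(y)$, then $(\alpha,-\beta)\in\partial f(y,z)$ for some $\beta\in\partial j(z)$. (Indeed, $(\alpha,0)\in\partial^P(f+j)(y,z)$, and the sum rule applies.)
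- **(F4)** If a locally bounded multifunction has closed graph, so does its pointwise convex hull.

**1.2. Hypotheses.** Let $\bar x$ on $[\bar a,\bar b]$ solve (P) with finite value. Let $\Omega$ be the open $\rho$-neighbourhood of its graph, with sections $\Omega_t$. Put

$$
\bar L(t)=L(t,\bar x(t),\dot{\bar x}(t)),\qquad H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.
$$

Given $\delta>0$, let $U_t$ be the set of $(r,x,v,\gamma)$ satisfying

$$
|(r,x)-(t,\bar x(t))|<\rho,\qquad |v-\dot{\bar x}(t)|<\delta(1+|\dot{\bar x}(t)|),\qquad |\gamma-\bar L(t)|<\delta(1+|\bar L(t)|).
$$

The hypotheses of [9] are these.

- **(H1)** $l$ is lsc near $(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.
- **(H2)** $L(t,x,\cdot)$ is convex for $(t,x)\in\Omega$.
- **(H3)** $L$ is lsc on $\Omega\times\mathbb R^n$. If $L(t,x,v)<\infty$ and $(t_k,x_k)\to(t,x)$, then $L(t_k,x_k,v_k)\to L(t,x,v)$ for some $v_k\to v$.
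- **(H4)** There are $\delta,\kappa>0$ such that, for a.e. $t$, whenever $(r,x,v,L(r,x,v))\in U_t$,
$$
|(u,w)|\le\kappa\big(1+|p|+|\langle p,v\rangle-L(r,x,v)|\big)\qquad\forall (u,w,p)\in\partial L(r,x,v).
$$
- **(H5)** $X\colon[\bar a-\rho,\bar b+\rho]\rightrightarrows\mathbb R^n$ has closed graph.
- **(CQ)** $N_{\operatorname{gph}X}(t,\bar x(t))$ is pointed for every $t\in[\bar a,\bar b]$.

We have written (H4) in the equivalent form [9, (1.11)]. The corrected hypothesis is the same inequality, read on the epigraph.

- **(H4\*)** There are $\delta,\kappa>0$ such that, for a.e. $t$, whenever $(r,x,v,\gamma)\in U_t\cap\operatorname{epi}L$,
$$
|(u,w)|\le\kappa\big(\lambda+|p|+|\langle p,v\rangle-\lambda\gamma|\big)\qquad\forall(u,w,p,-\lambda)\in N_{\operatorname{epi}L}(r,x,v,\gamma).\tag{1.1}
$$

Write $\overline N(t)=\overline N_{\operatorname{gph}X}(t,\bar x(t))$. A vector measure $\mu$ is *$\overline N(t)$-valued* if $(d\mu/d|\mu|)(t)\in\overline N(t)$ for $|\mu|$-a.e. $t$. Functions of bounded variation may jump at the endpoints. We take them right-continuous in the interior.

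**1.3. Theorem.** *Assume* (H1)–(H5), (CQ), *and at least one of the following:*

(A) *condition* (H4\*) *holds;*

(B) *some essentially bounded pair $(h,p)$ satisfies* (b) *below.*

*Then there is a pair $(h,p)\colon[\bar a,\bar b]\to\mathbb R\times\mathbb R^n$ of bounded variation satisfying one of the two sets of conditions below. The singular part of $(-dh,dp)$ is $\overline N(t)$-valued, and so is supported on the times when $(t,\bar x(t))\in\operatorname{bdy}\operatorname{gph}X$.*

[Normal Conditions]:

(a) *For a.e. $t$,*
$$
\begin{aligned}
(-\dot h,\dot p)&\in\operatorname{co}\{(u,w):(u,w,p)\in\partial L(t,\bar x,\dot{\bar x})\}+\overline N(t)\\
&=\operatorname{co}\{(u,w):(-u,-w,\dot{\bar x})\in\partial H(t,\bar x,p)\}+\overline N(t),
\end{aligned}
$$
*and the two convex hulls are equal.*

(b) $h=H(t,\bar x,p)=\langle p,\dot{\bar x}\rangle-\bar L$ *a.e.*

(c) $(-h(\bar a),p(\bar a),h(\bar b),-p(\bar b))\in\partial l(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.

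[Singular Conditions]: *The pair is not identically zero, and*

(a$^\infty$) $(-\dot h,\dot p)\in\operatorname{co}\{(u,w):(u,w,p)\in\partial^\infty L(t,\bar x,\dot{\bar x})\}+\overline N(t)$ *a.e.*

(b$^\infty$) $h=\langle p,\dot{\bar x}\rangle$ *a.e.*

(c$^\infty$) $(-h(\bar a),p(\bar a),h(\bar b),-p(\bar b))\in\partial^\infty l(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.

The refinements in [9, Thm. 1.4] also follow.

**1.4. Corollary.** *Under the assumptions of Theorem 1.3, suppose the graph of $\bar x$ lies in $\operatorname{int}\operatorname{gph}X$. Then $(h,p)$ is absolutely continuous, and in the singular case it never vanishes. In the normal case, if $\bar x$ is Lipschitz, then $h(t)=H(t,\bar x(t),p(t))$ for every $t$.*

## 2. The Two Subgradient Hypotheses

The *foot* of a point $(r,x,v,\gamma)\in\operatorname{epi}L$ is $(r,x,v,L(r,x,v))$.

**2.1. Lemma.** *Under* (H3) *and* (H4), *for a.e. $t$, inequality* (1.1) *holds for all proximal normals at points whose foot lies in $U_t$.*

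*Proof.* If $\lambda>0$, the point is its own foot and $(u,w,p)/\lambda$ is a subgradient, so (H4) applies. Suppose $\lambda=0$. The epigraph is carried into itself by upward translation, so the vector is also a proximal normal at the foot. Hence $(u,w,p)$ is a limit of vectors $\lambda_k(u_k,w_k,p_k)$, where $\lambda_k\downarrow0$ and the subgradients $(u_k,w_k,p_k)$ are taken at graph points converging to the foot. Multiply (H4) by $\lambda_k$ and pass to the limit. ∎

It suffices to check (1.1) for proximal normals, since $U_t$ is open. Thus (H4\*) adds to (H4) only a bound on horizontal normals at points whose foot lies *below* $U_t$.

The same proof shows that (H4\*) holds if the restriction on $L(r,x,v)$ in (H4) is made one-sided:

$$
L(r,x,v)<\bar L(t)+\delta(1+|\bar L(t)|).
$$

This covers the velocity-constrained problems of [9, §2], whose hypotheses place no restriction on finite values of $L$. The two-sided form alone is insufficient.

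**2.2. Example.** Take $n=2$, $X\equiv\mathbb R^2$ and $\rho=1/16$. Let $l$ be the indicator of the constraints $a=0$, $b=1$, $x_2(a)=x_2(b)=0$. Put $s=v_2-x_1$ and

$$
f(t,x_1)=(|x_1|-t^4)^++\sqrt{(|x_1|-2t^4)^+},\qquad
L(t,x,v)=\begin{cases}-\min\{s/t^4,1\}&\text{if }v_1=0,\ s\ge f(t,x_1),\\ +\infty&\text{otherwise.}\end{cases}
$$

The minimum is read as $1$ when $t=0$. Let $\bar x\equiv0$ on $[0,1]$, so that $\bar L(t)=0$ for $t>0$.

*The arc is optimal.* An admissible arc of finite cost has $x_1$ equal to a constant $\alpha$ with $|\alpha|<1/16$, and

$$
0=\int_0^1\dot x_2\,dt\ge\alpha+\int_0^1f(t,\alpha)\,dt .
$$

For $t^4\le|\alpha|/4$ we have $f\ge\sqrt{|\alpha|/2}$. The last integral is therefore at least $\frac12|\alpha|^{3/4}$, which exceeds $|\alpha|$ unless $\alpha=0$. So $\alpha=0$, whence $\dot x_2\ge0$ and $x_2\equiv0$. Thus $\bar x$ is the only competitor.

*The hypotheses hold.* Conditions (H1), (H2), (H5) and (CQ) are clear. The domain of $L$ is closed. On it, $L$ is continuous where $t\ne0$ and takes its least value $-1$ where $t=0$, so $L$ is lsc. For the rest of (H3), given $(t_k,x^k)\to(t,x)$, choose the velocity for which

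$$
s_k=s+|f(t_k,x_1^k)-f(t,x_1)|+|t_k^4-t^4| .
$$

For (H4) take $\delta=1$. The restriction $|L(r,x,v)|<1$ forces $r\ne0$ and $f\le s<r^4$, hence $|x_1|<2r^4$. Near such a point, $L$ is $-s/r^4$ plus the indicator of

$$
v_1=0,\qquad x_1-v_2\le0,\qquad 2x_1-r^4-v_2\le0,\qquad -r^4-v_2\le0 .
$$

The gradients $(u,w,p)$ of $-s/r^4$ and of the three inequality constraints all satisfy

$$
p_2<0,\qquad |u|\le4|r|^3|p_2|,\qquad |w|\le2|p_2| .
$$

The constraint gradients are positively independent, so a subgradient is a nonnegative combination of these four vectors plus an arbitrary $p_1$-component. Since $|r|<17/16$, (H4) holds with $\kappa=7$.

*The conclusions fail.* Testing (b) with $v=(0,t^4)$ gives $p_2(t)\le-t^{-4}$ a.e., which is impossible for a function of bounded variation. For $t>0$,

$$
\partial^\infty L(t,0,0)=\{(0,(\mu,0),(p_1,-\mu)):\mu\ge0,\ p_1\in\mathbb R\}.
$$

A singular pair is absolutely continuous, as $\overline N(t)=\{0\}$. It must satisfy $h=0$, $\dot p_2=0$, $\dot p_1=-p_2$ and $p_1(0)=p_1(1)=0$, so it vanishes identically. This refutes Theorems 1.4 and 3.1 of [9] as stated there.

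## 3. Differential Inclusions

In this section $\bar y\colon[a,b]\to\mathbb R^m$ is an arc, $\bar z=\dot{\bar y}$, and $\bar e=(\bar y(a),\bar y(b))$. The set $S\subseteq\mathbb R^m$ is closed, and $g$ is finite at $\bar e$ and lsc near it. The multifunction $F$ is defined on an open set $O$ containing the range of $\bar y$. It has convex values, and its graph is closed in $O\times\mathbb R^m$. Put

$$
W(y,z,\beta)=\operatorname{co}\{\alpha:(\alpha,\beta)\in N_{\operatorname{gph}F}(y,z)\}.
$$

**3.1. Proposition.** *Let $\bar y$ be a local minimizer, in the uniform norm, of $g(y(a),y(b))$ subject to $\dot y\in F(y)$ a.e. and $y(t)\in S$ for all $t$. Suppose every $N_S(\bar y(t))$ is pointed. Suppose also that there are $R,K>0$ such that, for a.e. $t$,*

$$
|\alpha|\le K|\beta|\quad\text{whenever }(\alpha,\beta)\in N_{\operatorname{gph}F}(y,z),\ \ |y-\bar y(t)|<R,\ \ |z-\bar z(t)|<2R.\tag{3.1}
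$$

*Then there is a function $q$ of bounded variation such that the singular part of $dq$ is $\overline N_S(\bar y(t))$-valued and*

$$
\dot q\in W(\bar y,\bar z,q)+\overline N_S(\bar y)\quad\text{a.e.}\tag{3.2}
$$

*Moreover, either $(q(a),-q(b))\in\partial g(\bar e)$, or $(q(a),-q(b))\in\partial^\infty g(\bar e)$ and $q\not\equiv0$.*

*Proof.* Reduce $R$ so that $O$ contains the $R$-neighbourhood of the range of $\bar y$. Fix $0<\varepsilon<\min\{R,R/(2K)\}$ so small that $\bar y$ is optimal within uniform distance $\varepsilon$ and $g$ is lsc on $\bar e+\varepsilon\mathbb B$.

**Step 1: Truncation.** We claim that, for a.e. $t$, the compact convex sets

$$
F_t(y)=F(y)\cap(\bar z(t)+R\mathbb B),\qquad |y-\bar y(t)|\le\varepsilon,
$$

are nonempty and $4K$-Lipschitz in $y$ for the Hausdorff distance.

Fix $z\in\bar z(t)+R\mathbb B$ and consider the lsc function $f_z(y)=\min\{\operatorname{dist}(z,F(y)),R\}$ on $|y-\bar y(t)|<R$. Where $f_z=R$ it is maximal, so its only possible proximal subgradient is $0$. Elsewhere the point of $F(y)$ nearest to $z$ is at distance less than $2R$ from $\bar z(t)$. There (F3), applied to the indicator of $\operatorname{gph}F$ and $j=|\cdot-z|$, combines with (3.1) to bound the proximal subgradients by $K$. By (F1), $f_z$ is $K$-Lipschitz.

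Let $y,y'\in\bar y(t)+\varepsilon\mathbb B$ and $s=K|y-y'|<R$. Taking $z=\bar z(t)$ shows that $F(y')$ contains a point $z_0$ within $R/2$ of $\bar z(t)$. For any $z\in F_t(y)$, it also contains a point $z'$ within $s$ of $z$. With $\tau=s/(s+R/2)$, the point $(1-\tau)z'+\tau z_0$ lies in $F_t(y')$. Its distance from $z$ is at most $s+\frac32\tau R\le4s$, proving the claim.

Let $\Pi_t(y,z)$ be the projection of $z$ on $F_t(y)$, and set

$$
D(t,y,z)=\tfrac12|z-\Pi_t(y,z)|^2 .
$$

This function is convex and differentiable in $z$, and its gradient $z-\Pi_t(y,z)$ is continuous in $(y,z)$. The distance $\sqrt{2D}$ is $4K$-Lipschitz in $y$ and at most $|z-\bar z(t)|+R$. It is measurable in $t$, being an lsc function of the centre $\bar z(t)$.

**Step 2: Penalization.** Consider pairs $(y,e)$ with $\dot y-\bar z\in L^2$, $\|y-\bar y\|_\infty\le\varepsilon$ and $|e-\bar e|\le\varepsilon$. Define

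$$
P(y,e)=\tfrac12|(y(a),y(b))-e|^2+\int_a^b\Big[D(t,y,\dot y)+\tfrac12\operatorname{dist}(y,S)^2\Big]dt,
$$
$$
J_k(y,e)=g(e)+\tfrac12|e-\bar e|^2+\tfrac12\|\dot y-\bar z\|_2^2+kP(y,e).
$$

Weak convergence of $y-\bar y$ in $H^1$ implies uniform convergence. Since $\sqrt{2D}$ is Lipschitz in $y$ and $D$ is convex in $z$, the functional $P$ is weakly sequentially lsc. Hence $J_k$ has a minimizer $(y_k,e_k)$, and

$$
J_k(y_k,e_k)\le J_k(\bar y,\bar e)=g(\bar e).\tag{3.3}
$$

As $g$ is bounded below on the ball, $y_k-\bar y$ is bounded in $H^1$ and $P(y_k,e_k)\to0$. Any weak cluster point $(y,e)$ has $P(y,e)=0$. Thus $y$ is admissible with endpoints $e$, and $g(e)\ge g(\bar e)$. It follows that $\liminf g(e_k)\ge g(\bar e)$. Now (3.3) gives

$$
g(e_k)\to g(\bar e),\qquad e_k\to\bar e,\qquad \|\dot y_k-\bar z\|_2\to0,\qquad \|y_k-\bar y\|_\infty\to0 .
$$

Pass to a subsequence along which the $\varepsilon$-constraints are inactive and $\dot y_k\to\bar z$ a.e. Then also $\pi_k:=\Pi_t(y_k,\dot y_k)\to\bar z$ a.e.

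**Step 3: The first variation.** Let $s_k(t)$ be a measurable choice of a point of $S$ nearest to $y_k(t)$. Then $s_k\to\bar y$ uniformly. Define

$$
\beta_k=k(\dot y_k-\pi_k),\qquad q_k=\beta_k+\dot y_k-\bar z,\qquad \nu_k=k(y_k-s_k)\in N_S(s_k),
$$

and $\zeta_k=k\big((y_k(a),y_k(b))-e_k\big)$. Minimality in $e$ gives

$$
\zeta_k-(e_k-\bar e)\in\partial g(e_k).\tag{3.4}
$$

Fix $k$. Let $\sigma(t,\xi)$ be the upper directional derivative of $\phi_t=kD(t,\cdot,\dot y_k(t))$ at $y_k(t)$ in the direction $\xi$. By Step 1, $|\sigma(t,\xi)|\le4K|\beta_k(t)||\xi|$.

Compare $y_k$ with $y_k+\tau\varphi$, where $\varphi\in C^1$ and $\tau\downarrow0$, using $\operatorname{dist}(y_k+\tau\varphi,S)\le|y_k+\tau\varphi-s_k|$. The difference quotients of the integrands are dominated by a multiple of $1+|\dot y_k-\bar z|$. Fatou's lemma and the continuity of $\nabla_zD$ give

$$
0\le\ell(\varphi)+\int_a^b\sigma(t,\varphi(t))\,dt,\tag{3.5}
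$$

where

$$
\ell(\varphi)=\langle\zeta_k,(\varphi(a),\varphi(b))\rangle+\int_a^b\big[\langle q_k,\dot\varphi\rangle+\langle\nu_k,\varphi\rangle\big]dt .
$$

Applying this to $\pm\varphi$ shows that $|\ell(\varphi)|\le4K\|\beta_k\|_2\|\varphi\|_2$. So $\ell(\varphi)=-\int\langle\alpha_k,\varphi\rangle\,dt$ for some $\alpha_k\in L^2$. By the du Bois-Reymond lemma, $q_k$ agrees a.e. with an arc, again called $q_k$, for which

$$
\dot q_k=\alpha_k+\nu_k,\qquad (q_k(a),-q_k(b))=\zeta_k.\tag{3.6}
$$

Next take $\varphi=\chi\xi$ in (3.5), with $\chi\ge0$ scalar and $\xi$ a rational vector. For a.e. $t$ this yields $\langle\alpha_k(t),\xi\rangle\le\sigma(t,\xi)$ for all such $\xi$. Hence

$$
|\alpha_k|\le4K|\beta_k|\le4K\big(|q_k|+|\dot y_k-\bar z|\big),\tag{3.7}
$$

and $\alpha_k(t)\in\operatorname{co}\partial\phi_t(y_k(t))$ by (F2).

Apply (F3) to the indicator of $\operatorname{gph}F_t$ and $j=\frac k2|\cdot-\dot y_k(t)|^2$, and take limits using the continuity of $\Pi_t$. This shows that $(\alpha,\beta_k(t))$ is normal to $\operatorname{gph}F_t$ at $(y_k(t),\pi_k(t))$ for every $\alpha\in\partial\phi_t(y_k(t))$. Therefore

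$$
\alpha_k(t)\in W(y_k(t),\pi_k(t),\beta_k(t))\quad\text{for a.e. $t$ with }|\pi_k(t)-\bar z(t)|<R.\tag{3.8}
$$

**Step 4: A bound on the variation.** By pointedness, $0$ is not in the convex hull of the unit vectors of $N_S(\bar y(t))$. So some vector has inner product greater than $1$ with all of them. This persists for unit normals at nearby points of $S$, since $N_S$ has closed graph. A partition of unity gives a smooth function $\eta$ such that

$$
\langle\nu,\eta(t)\rangle\ge|\nu|\qquad\text{for all }\nu\in N_S(s)\text{ with $s$ near $\bar y(t)$, uniformly in $t$.}
$$

Put $M_k=|q_k(a)|+|q_k(b)|+\|q_k\|_1$. For large $k$, (3.6), (3.7) and an integration by parts give

$$
\|\nu_k\|_1\le\int_a^b\langle\dot q_k-\alpha_k,\eta\rangle\,dt\le C(1+M_k).
$$

Hence $\|\dot q_k\|_1\le C'(1+M_k)$, with constants independent of $k$.

**Step 5: Passage to the limit.** Along a subsequence, either $M_k$ is bounded and we put $\lambda_k=1$, or $M_k\to\infty$ and we put $\lambda_k=1/M_k$. By Helly's theorem and (3.7), we may assume that

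$$
\lambda_kq_k\to q\ \text{ boundedly and pointwise},\qquad \lambda_k\alpha_k\rightharpoonup\alpha\ \text{ in }L^2,\qquad \lambda_k\nu_k\,dt\overset{*}{\rightharpoonup}\mu:=dq-\alpha\,dt .
$$

By (3.4) and (3.6), $(q(a),-q(b))$ lies in $\partial g(\bar e)$ in the first case and in $\partial^\infty g(\bar e)$ in the second. In the second case $|q(a)|+|q(b)|+\|q\|_1=1$. None of this changes when $q$ is made right-continuous in the interior.

For a.e. $t$ we have $(y_k,\pi_k,\lambda_k\beta_k)(t)\to(\bar y,\bar z,q)(t)$. By (3.8), (3.1) and (F4), the distance from $\lambda_k\alpha_k(t)$ to the compact convex set $W(\bar y(t),\bar z(t),q(t))$ tends to zero. Mazur's lemma places $\alpha(t)$ in this set for a.e. $t$.

It remains to show that $\mu$ is $\overline N_S(\bar y(t))$-valued. For a vector $\xi$, let

$$
I_\xi=\{t:\langle\nu,\xi\rangle<0\text{ for all nonzero }\nu\in N_S(\bar y(t))\}.
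$$

Because $N_S$ has closed graph, $I_\xi$ is open in $[a,b]$, and on each of its compact subsets $\langle\nu_k,\xi\rangle\le0$ for large $k$. So the measure $\langle\mu,\xi\rangle$ is nonpositive on $I_\xi$. Thus, for $|\mu|$-a.e. $t$,

$$
\langle(d\mu/d|\mu|)(t),\xi\rangle\le0\qquad\text{for all rational $\xi$ with }t\in I_\xi .
$$

The set $\{\xi:t\in I_\xi\}$ is open. It is dense in the polar cone of $N_S(\bar y(t))$, as one sees by adding small positive multiples of $-\eta(t)$. The bipolar theorem now gives the claim. Splitting $\mu$ into its absolutely continuous and singular parts completes the proof. ∎

## 4. Lagrangian and Hamiltonian Subgradients

Assume (H2) and (H3), and in this section write $y=(t,x)$. We work over the set $\Omega'$ of points $y$ where $L(y,\cdot)\not\equiv\infty$. By (H3), $\Omega'$ is open and $H$ is lsc. Fenchel's inequality $L(y,v)+H(y,p)\ge\langle p,v\rangle$ holds with equality on

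$$
\Gamma=\{(y,v,p):p\in\partial_vL(y,v)\}=\{(y,v,p):v\in\partial_pH(y,p)\}.
$$

Since $L$ and $H$ are both lsc, $\Gamma$ is closed over $\Omega'$, and both functions are continuous on $\Gamma$. Define

$$
A(y,v,p)=\{\alpha:(\alpha,p)\in\partial L(y,v)\},\qquad B(y,v,p)=\{\alpha:(-\alpha,v)\in\partial H(y,p)\}.
$$

Let $A^P$ and $B^P$ be their proximal versions. By convexity, $A^P$ and $B^P$ are empty off $\Gamma$. Taking limits shows that $A$ and $B$ are empty off $\Gamma$, have closed graphs, and consist of the limits of elements of $A^P$ and $B^P$ at nearby points.

**4.1. Lemma** (Rockafellar [14]). *If $A$ is bounded on an open set $V$ of triples over $\Omega'$, then $\operatorname{co}A=\operatorname{co}B$ on $V$.*

*Proof.* Fix $(y_0,v_0,p_0)\in\Gamma\cap V$ and $\sigma>0$. Put

$$
\phi(y)=\min_v\Big\{L(y,v)-\langle p_0,v-v_0\rangle+\frac\sigma2|v-v_0|^2\Big\},
$$
$$
\psi(y)=\min_p\Big\{H(y,p)-\langle p,v_0\rangle+\frac1{2\sigma}|p-p_0|^2\Big\}.
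$$

Let $v(y)$ be the unique minimizer in the first formula, and set $p(y)=p_0-\sigma(v(y)-v_0)$. Then $(y,v(y),p(y))\in\Gamma$, so $p(y)$ is the minimizer in the second formula. Adding the two values gives $\phi+\psi=0$. Also $v(y_0)=v_0$ and $p(y_0)=p_0$.

The function $v(\cdot)$ is continuous. Indeed, if $y_k\to y$, then (H3) supplies $v_k\to v(y)$ along which the first minimand tends to $\phi(y)$. On any sphere centred at $v(y)$, the lower limit of its minimum exceeds $\phi(y)$, by lower semicontinuity. Convexity then forces $v(y_k)$ inside the sphere. Consequently $p(\cdot)$ and $\phi$ are continuous too.

By (F3),

$$
\partial^P\phi(y)\subseteq A(y,v(y),p(y)),\qquad -\partial^P\psi(y)\subseteq B(y,v(y),p(y)).
$$

The first inclusion and (F1) make $\phi$ Lipschitz near $y_0$. Taking limits and using (F2), we obtain

$$
\operatorname{co}\partial\phi(y_0)=-\operatorname{co}\partial\psi(y_0)\subseteq(\operatorname{co}A\cap\operatorname{co}B)(y_0,v_0,p_0).
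$$

Now let $\alpha\in A^P(y_0,v_0,p_0)$. For large $\sigma$, inserting $v=v(y)$ in the proximal inequality for $L$ gives

$$
\phi(y)\ge\phi(y_0)+\langle\alpha,y-y_0\rangle-\tfrac\sigma2|y-y_0|^2
$$

near $y_0$. So $\alpha\in\partial\phi(y_0)$. In the same way, $\alpha\in B^P(y_0,v_0,p_0)$ implies $-\alpha\in\partial\psi(y_0)$ for small $\sigma$. Thus

$$
A^P\cup B^P\subseteq\operatorname{co}A\cap\operatorname{co}B\quad\text{throughout }V.
$$

In particular $B^P$, and hence $B$, is bounded on $V$. By (F4) we may pass to limits in the last inclusion. This gives $A\cup B\subseteq\operatorname{co}A\cap\operatorname{co}B$, as required. ∎

## 5. Proofs of the Main Results

**The Erdmann Transform.** We make time and accumulated cost into states. On the fixed interval $[\bar a,\bar b]$, with $y=(r,x,c)\in O=\Omega\times\mathbb R$, define

$$
F(y)=\{\theta(1,v,\gamma):\theta\ge\tfrac12,\ \gamma\ge L(r,x,v)\},\qquad S=\operatorname{gph}X\times\mathbb R,
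$$
$$
g(y_0,y_1)=l(r_0,x_0,r_1,x_1)+c_1-c_0,\qquad \bar y(t)=\Big(t,\ \bar x(t),\ \int_{\bar a}^t\bar L\Big).
$$

By (H2) and (H3), $F$ has convex values and relatively closed graph. By (CQ), the cones $N_S(\bar y(t))$ are pointed.

Let $(r,x,c)$ be an admissible trajectory near $\bar y$. Since $\dot r\ge\frac12$, the inverse $r^{-1}$ is increasing and Lipschitz. Thus $x\circ r^{-1}$ is an admissible arc for (P). By change of variables, its integral cost is at most

$$
\int_{\bar a}^{\bar b}\dot c\,dt=c(\bar b)-c(\bar a).
$$

Equality holds for $\bar y$. Hence $\bar y$ is a local minimizer in the sense of Proposition 3.1.

Where $\theta>\frac12$, the substitution $z=\theta(1,v,\gamma)$ is a smooth change of coordinates. It turns $\operatorname{gph}F$ locally into the product of $\operatorname{epi}L$ with two free coordinates, $c$ and $\theta$. Write $\beta=(-h,p,-\lambda)$. Then $(\alpha,\beta)$ is normal to $\operatorname{gph}F$ at $(y,z)$ exactly when

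$$
\alpha=\theta(u,w,0),\qquad (u,w,p,-\lambda)\in N_{\operatorname{epi}L}(r,x,v,\gamma),\qquad h=\langle p,v\rangle-\lambda\gamma.\tag{5.1}
$$

The same correspondence holds for proximal normals.

Put $R=\min\{\rho,\delta/4,1/4\}$ and $K=3\kappa$. If $|y-\bar y(t)|<R$ and $|z-\bar z(t)|<2R$, then $\frac12<\theta<\frac32$ and

$$
|v-\dot{\bar x}|\le\theta^{-1}\big(|\theta v-\dot{\bar x}|+|1-\theta||\dot{\bar x}|\big)<\delta(1+|\dot{\bar x}|).
$$

The same estimate applies to $\gamma$, so $(r,x,v,\gamma)\in U_t$. Whenever (1.1) holds for the normal in (5.1), we get

$$
|\alpha|\le\tfrac32\kappa(\lambda+|p|+|h|)\le K|\beta|.\tag{5.2}
$$

**Proof of Theorem 1.3 under (A).** By (5.2), condition (3.1) holds. Proposition 3.1 supplies $q=(-h,p,-\lambda)$. All vectors in $W$ and in $\overline N_S$ have last component zero, so $\lambda$ is constant. The endpoint condition gives either $\lambda=1$ and (c), or $\lambda=0$, (c$^\infty$) and $(h,p)\not\equiv0$. The assertion about the singular part of the measure carries over directly.

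Now read (3.2) through (5.1) with $\theta=1$. It gives the Lagrangian inclusion in (a) if $\lambda=1$, and (a$^\infty$) if $\lambda=0$. Since $W(\bar y,\bar z,q)$ is nonempty a.e., it also gives

$$
h=\langle p,\dot{\bar x}\rangle-\lambda\bar L\quad\text{a.e.}
$$

This completes the singular case.

In the normal case, the set $A$ of Section 4 is nonempty at $((t,\bar x(t)),\dot{\bar x}(t),p(t))$ for a.e. $t$. That point therefore lies in $\Gamma$, which proves (b). Since $L$ is continuous on $\Gamma$, (H4) bounds $A$ near the point. Lemma 4.1 now equates the two convex hulls in (a). ∎

**Proof of Theorem 1.3 under (B).** The preceding proof used (H4\*) only to obtain (3.1). We show that (H4) and (B) imply (3.1) with a smaller $R$.

For $z=\theta(1,v,\gamma)\in F(y)$, let $z^\flat=\theta(1,v,L(r,x,v))$. Fix a typical $t$, omit it from the notation, and consider $|y-\bar y|<R$. Lemma 2.1 gives two cases in which (5.2) holds:

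1. $(\alpha,\beta)$ is a proximal normal at $(y,z)$ and $|z^\flat-\bar z|<2R$.
2. $(\alpha,\beta)$ is a normal at $(y,z)$, the last component of $\beta$ is negative, and $|z-\bar z|<2R$.

The second follows from the first, because such a normal is a limit of proximal normals at points with $z=z^\flat$. It suffices to show that $|z^\flat-\bar z|<2R$ for all $(y,z)\in\operatorname{gph}F$ in a neighbourhood of $(\bar y,\bar z)$ whose size does not depend on $t$.

Take the pair in (B), and let $\bar\beta$ be the unit vector along $(-h,p,-1)$. By (b), it is normal to the convex set $F(\bar y)$ at $\bar z$. Its last component is at most $-2\omega$, where $\omega\in(0,\frac12]$ is independent of $t$. For $j=1,2$, put

$$
s=\omega R/4,\qquad \epsilon=(\omega/6)^2,\qquad z_j=\bar z+js\bar\beta,\qquad d_j(y)=\operatorname{dist}(z_j,F(y)).
$$

The functions $d_j$ are continuous by (H3), and $d_j(\bar y)=js$. Let $G$ be the open set where $|y-\bar y|<R$ and $|d_j(y)-js|<\epsilon s$ for both $j$. For $y\in G$, the projections $\pi_j$ of $z_j$ on $F(y)$ satisfy

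$$
|\pi_1-\bar z|^2=2s^2+2|\pi_1-z_1|^2-|\pi_1-z_2|^2\le9\epsilon s^2,
$$
$$
|\pi_1-\pi_2|^2\le|\pi_1-z_2|^2-|\pi_2-z_2|^2\le8\epsilon s^2 .
$$

Thus $|\pi_j-\bar z|\le\omega s$, and the last component of $z_j-\pi_j$ is at most $-\omega s$. By (F3), case 2 and (F1), both $d_j$ are locally $K$-Lipschitz on $G$. A segment from $\bar y$ of length less than $\min\{R,\epsilon s/K\}$ therefore cannot leave $G$. So $G$ contains the open ball of that radius about $\bar y$.

Let $y$ lie in this ball, and let $z\in F(y)$ satisfy $|z-\bar z|<s$. The projection inequality $\langle z_1-\pi_1,z^\flat-\pi_1\rangle\le0$ gives

$$
\omega s\,|z-z^\flat|\le|z_1-\pi_1|\,|z-\pi_1|\le4s^2 .
$$

Hence $|z-z^\flat|\le R$ and $|z^\flat-\bar z|<2R$. By case 1 and passage to limiting normals, (3.1) holds with $R$ replaced by $\min\{s/2,\epsilon s/K\}$. ∎

**Proof of Corollary 1.4.** Here $\overline N(t)=\{0\}$, so $q$ is an arc. By (3.1) and (3.2), $|\dot q|\le K|q|$. Gronwall's lemma shows that a singular pair never vanishes.

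Suppose the pair is normal and $\bar x$ is Lipschitz. Given $t$, choose $t_k\to t$ at which (b) holds and along which $\dot{\bar x}(t_k)$ converges. The values $\bar L(t_k)$ are bounded by (b), so $(t,\bar x(t))\in\Omega'$ by lower semicontinuity. Since $\Gamma$ is closed over $\Omega'$ and $H$ is continuous on $\Gamma$,

$$
h(t)=\lim_k H(t_k,\bar x(t_k),p(t_k))=H(t,\bar x(t),p(t)).\qquad∎
$$
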